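# The Optimal Error Exponent for Clustering Data Sequences with Composite Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider grouping $M$ sequences of $n$ samples each according to their unknown generating distributions. Distances are at most $a$ within a cluster and at least $b=a+\Delta$ between clusters. Known results give achievable error exponents, such as $\Delta^2/8$ for k-medoids under the Kolmogorov–Smirnov (KS) distance. We determine the best worst-case exponent exactly. For the KS distance the result covers all $0\le a<b<1$, both when the number of clusters $K$ is unknown and when it is known, except for known $K=2$ with $M\ge4$. The same exponents are achievable for every bounded integral probability metric that can be estimated uniformly. For the maximum mean discrepancy (MMD) they are optimal on an explicit range of $(a,b)$. We also show that k-medoids and single linkage achieve $\Delta^2/3$. This constant is sharp, but both algorithms can fall strictly short of the optimal exponent, which a new linkage rule attains.

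## I. Introduction

This paper asks how fast the probability of misclustering a collection of data sequences can decay with their length. Each sequence consists of independent samples from an unknown distribution. The distributions form composite clusters: members of one cluster are close but need not coincide, and different clusters are separated.

Wang, Li, Bucci, Liang, Chen and Varshney [1] proved that k-medoids is exponentially consistent in this model, and gave merge and split variants for unknown $K$. Linkage algorithms were analyzed in [2] and sequential algorithms in [3]. Singh, Rajagopalan and Bhashyam [4] showed that single linkage needs only that each cluster be connected by short steps. Thuot, Vogt, Ghoshdastidar and Verzelen [5] gave variance-dependent sampling bounds for adaptive MMD clustering when the distributions within a cluster are identical. The related composite classification problem is treated in [6], [7].

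These works give performance guarantees. To our knowledge, the best possible exponent for the composite clustering model has not been identified. We identify it through two explicit functions, $E_1(a,b)$ for known $K$ and $E_2(a,b)$ for unknown $K$. Our optimal algorithms need only the weak separation condition of [4], while our converses hold under the stronger condition of [1]. Table I compares the guarantees, with MMD normalized as in Section II-C.

**Table I. Achievable exponents**

| Result | KS | MMD |
|---|---|---|
| k-medoids, known or unknown $K$ [1] | $\Delta^2/8$ | $(a+b)^2\Delta^2/64$ |
| Single linkage [4] | – | $\Delta^2/32$ |
| k-medoids and single linkage, known $K$ (Theorem III.4) | $\Delta^2/3$ | $\Delta^2/3$ |
| Known $K$ (Theorem III.1) | $E_1\ge\Delta^2/3$ | $E_1$ |
| Unknown $K$ (Theorem IV.1) | $E_2\ge\Delta^2/4$ | $E_2$ |

Exact exponents are known for some neighboring problems, including finite-alphabet classification [8] and two-sample testing at a fixed level [9]. Sason [10] found the least Chernoff information between two distributions at a given total variation distance.

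We borrow three general ideas. The first is to derive a test from a saddle point of a moment generating function, as in robust testing [11], [12]. The other two serve to remove a supremum from such a function: sample compression [13], and the entropy argument behind mean-field bounds [14].

Section II sets up the model. Sections III and IV treat known and unknown $K$, and Section V evaluates the exponents. Full proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Clustering Problem

We observe independent samples $X_i[t]\sim p_i$ for $1\le i\le M$ and $1\le t\le n$. Let $\hat p_i$ be the empirical distribution of sequence $i$, and write $pf=\int f\,dp$.

**Assumption 1.** The distance $d$ is symmetric and has the form
$$d(p,q)=\sup_{f\in\mathcal F}(pf-qf),$$
where $\mathcal F$ is a countable class of measurable functions with values in $[0,1]$. Moreover, if $\hat p^{(m)}$ is the empirical distribution of $m$ samples from $p$, then
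$$\varepsilon_m:=\sup_p\mathbb E\,d(\hat p^{(m)},p)\to0 .$$

This assumption is in force throughout. Besides KS and MMD, it covers the multivariate KS distance, total variation on a finite alphabet, and the Wasserstein-1 distance on a compact space of unit diameter.

Fix $0\le a<b<1$ and put $\Delta=b-a$. An *instance* consists of $p_1,\dots,p_M$ and a partition of the indices into clusters. A pair $\{i,j\}$ is *short* if $d(p_i,p_j)\le a$, and *cross* if $i$ and $j$ lie in different clusters. We use two classes of instances.

- $\Theta_K$ contains the instances with $K$ clusters in which every cross pair is at distance at least $b$ and every cluster is connected by short pairs. This is the condition of [4].
- $\Theta_K^\circ\subset\Theta_K$ requires every pair within a cluster to be short. This is the condition of [1], with $d_L\le a$ and $d_H\ge b$.

For unknown $K$, let $\Theta$ and $\Theta^\circ$ be the respective unions over $1\le K\le M$.

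Let $P_e$ be the probability that the output is not the true partition. For a class $\mathcal C$ of instances, define
$$R_n(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\mathcal C}P_e,\qquad B(\mathcal C)=\lim_{n\to\infty}-\frac1n\log R_n(\mathcal C).$$
Algorithms may be randomized and, as in [1], may use $a$ and $b$.

A converse requires that $d$ be properly scaled and leave room for the remaining clusters.

**Assumption 2** ($N$ spare distributions). For every $\eta>0$ there are distributions $\pi_0,\pi_1$ with $d(\pi_0,\pi_1)>1-\eta$, together with $N$ further distributions. The latter are at distance at least $b$ from one another and from every mixture $\pi_w=(1-w)\pi_0+w\pi_1$, $0\le w\le1$.

For $N=0$, this says only that $d$ has diameter one.

### B. Preliminaries of KS Distance

Take $\mathcal F=\{1_{(-\infty,z]},1_{(z,\infty)}:z\in\mathbb Q\}$. The inequality $P(d(\hat p^{(m)},p)>\epsilon)\le2e^{-2m\epsilon^2}$ of [15] gives Assumption 1. Uniform distributions on disjoint intervals give Assumption 2 for all $N$ and $b$, with $d(\pi_0,\pi_1)=1$.

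### C. Preliminaries of MMD

Let $g$ be a measurable kernel with $0\le g\le\mathbb K$, separable reproducing kernel Hilbert space, and feature map $\phi$. We use the normalization
$$d(p,q)=\frac{\mathrm{MMD}(p,q)}{\sqrt{2\mathbb K}}=\frac{\|p\phi-q\phi\|}{\sqrt{2\mathbb K}} .$$
Since $\|\phi(z)-\phi(z')\|^2\le2\mathbb K$, we may take $\mathcal F$ to consist of the functions $1+(h-\sup h)/\sqrt{2\mathbb K}$, with $h$ in a countable dense subset of the unit ball. A second moment bound gives $\varepsilon_m\le(2m)^{-1/2}$.

Now let $g$ be a Gaussian or Laplace kernel on Euclidean space, with $g(z,z)=\mathbb K$. Uniform distributions on small, distant balls have nearly orthogonal embeddings of squared norm nearly $\mathbb K$. In the limit, their mutual distances are $1$, and the squared distance from one of them to a mixture of two others is
$$\tfrac12\big(1+w^2+(1-w)^2\big)\ge\tfrac34 .$$
So Assumption 2 holds for all $N$ whenever $b<\sqrt3/2$.

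### D. Additional Notations

Write $\hat d_{ij}=d(\hat p_i,\hat p_j)$. Relative entropy is denoted by $\mathrm{KL}$, and its Bernoulli version by $\mathrm{kl}$.

The symbol $\xi_n$ denotes a nonnegative remainder that depends only on $n,a,b$ and $d$. It is always $o(n)$. It is $O(\log n)$ for KS and $O(\sqrt n)$ for MMD. Lemma A.3 gives explicit values.

## III. Known Number of Clusters

Let $2\le K<M$, since the other cases are trivial. On the polygon
$$\Omega=\{(u,v):a\le u\le1,\ 0\le v\le1-b,\ v\le u\},$$
write $x=u-a$ and $y=v+b$, and set
$$S=\sqrt{x(1-y)}+\sqrt{y(1-x)},\qquad T=u-v+2\sqrt{v(1-u)} .$$
The exponent for known $K$ is
$$E_1(a,b)=-\log\rho,\qquad \rho=\max_{\Omega}S^2T. \tag{1}$$

To describe the algorithm, let $L_\nu(x)=(1-x)e^{\nu/2}+xe^{-\nu/2}$ and
$$\Phi(\mu,\nu;u,v)=\log\Big[L_\nu(x)\,L_\nu(y)\,\big(ve^{\mu}+(1-u)e^{-\mu}+u-v\big)\Big]. \tag{2}$$
Fix a minimizer $(\mu,\nu)\in[0,\infty)^2$ of the convex function $\max_\Omega\Phi$, and put $\gamma=\mu/\nu$. Lemma A.1 shows that a minimizer exists and that $0<\gamma<1$. Define the asymmetric score
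$$s(i,j)=\sup_{f\in\mathcal F}\,(\gamma\,\hat p_if-\hat p_jf).$$
For $\gamma=1$ this would be $\hat d_{ij}$. The factor $\gamma$ lowers the weight of a sequence that appears on both sides of a comparison.

Two distinct pairs $e,e'$ are compared as follows. If they share an index, list that index first in both. Otherwise, list each in increasing order. For the resulting lists $(i,j)$ and $(k,l)$, write $e\prec e'$ if $s(i,j)<s(k,l)$. This relation is asymmetric but need not be transitive, so the algorithm does not sort the pairs.

> **Algorithm 1: Comparison linkage with known $K$**
>
> 1. Compute all scores $s(i,j)$.
> 2. For each pair $e$, form the graph $G_e$ on $\{1,\dots,M\}$ whose edges are $e$ and all pairs $e'\prec e$.
> 3. Keep $e$ if $G_e$ has at least $K$ connected components.
> 4. Return the connected components of the graph of kept pairs.

Steps 2–4 take $O(M^4)$ operations. For KS, a score is found in one pass through the sorted samples. For MMD, it requires a maximization over one point:
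$$s(i,j)=\sup_z d\big(\gamma\hat p_i+(1-\gamma)\delta_z,\ \hat p_j\big)-(1-\gamma).$$

**Theorem III.1.** *On every instance in $\Theta_K$, Algorithm 1 satisfies*
$$P_e\le M^3\exp\big(-nE_1(a,b)+\xi_n\big).$$

*Outline of proof.* The output is correct if every edge of a spanning forest of short pairs precedes every cross pair. Each comparison is controlled by one joint moment generating function, whose worst value per sample is $\rho$. See Appendix B-1. ∎

**Theorem III.2.** *Let $3\le K<M$ or $(K,M)=(2,3)$.*

1. *For the KS distance and all $0\le a<b<1$, we have $R_n(\Theta_K^\circ)\ge\exp(-nE_1-O(\log n))$.*
2. *For any distance satisfying Assumption 2 with $N=K-2$, we have $R_n(\Theta_K^\circ)\ge\exp(-nE_1-o(n))$, provided $a^2+b^2\le\frac12$.*

*Outline of proof.* A maximizer in (1) yields two instances with different partitions and Chernoff information $E_1$. See Appendix B-2. ∎

The two theorems combine as follows.

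**Corollary III.3.** *For $K$ and $M$ as in Theorem III.2,*
$$B(\Theta_K)=B(\Theta_K^\circ)=E_1(a,b)$$
*for the KS distance. The same holds for Gaussian and Laplace MMD when $a^2+b^2\le\frac12$.*

In the notation of [1], the last condition reads $\Sigma_{mmd}\le\mathbb K$. For both distances, the instances in the converse consist of continuous distributions.

We next consider two classical algorithms, which need neither $a$ nor $b$. The k-medoids algorithm of [1] chooses $K$ centers by farthest-first traversal, then alternates nearest-center assignment and medoid updates. Single linkage merges the two closest groups until $K$ remain.

**Theorem III.4.** *Single linkage on $\Theta_K$, and k-medoids on $\Theta_K^\circ$ after any number of iterations, satisfy*
$$P_e\le M^4\exp\big(-n\Delta^2/3+\xi_n\big).$$
*For KS one may take $e^{\xi_n}=16n$. For MMD one may take $\xi_n=2\Delta\sqrt n$, using either $\hat d_{ij}$ or the unbiased estimate of $\mathrm{MMD}^2$ employed in [1].*

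*Proof.* See Appendix B-3. ∎

Lemma A.1 shows that $E_1/\Delta^2\to1/3$ as $b\to0$. Hence no algorithm has a guarantee of this form with a constant larger than $1/3$. At a fixed separation, however, the classical algorithms can be beaten.

**Proposition III.5.** *Consider the KS distance with $a^2+b^2\le\frac12$, and let $K,M$ be as in Theorem III.2. There is an instance in $\Theta_K^\circ$ on which both k-medoids and single linkage have $\limsup_n-\frac1n\log P_e<E_1$.*

*Proof.* See Appendix B-4. ∎

## IV. Unknown Number of Clusters

Here a threshold rule is optimal, provided the threshold is chosen correctly. Let
$$\psi(w,z)=2\,\mathrm{kl}\Big(\frac{1+w}2\Big\|\frac{1+z}2\Big)=(1+w)\log\frac{1+w}{1+z}+(1-w)\log\frac{1-w}{1-z}.$$
The difference $\psi(w,a)-\psi(w,b)$ is affine in $w$, negative at $a$ and positive at $b$. Its zero, and the resulting exponent, are
$$d_{th}=\frac{\log\frac{1-a^2}{1-b^2}}{\log\frac{(1+b)(1-a)}{(1+a)(1-b)}},\qquad E_2(a,b)=\psi(d_{th},a)=\psi(d_{th},b). \tag{3}$$

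> **Algorithm 2: Threshold linkage with unknown $K$**
>
> 1. Join $i$ and $j$ whenever $\hat d_{ij}\le d_{th}$.
> 2. Return the connected components.

**Theorem IV.1.** *On every instance in $\Theta$, Algorithm 2 satisfies*
$$P_e\le M^2\exp\big(-nE_2(a,b)+\xi_n\big).$$
*On $\Theta^\circ$, the same bound holds for the merge and split algorithms of [1], run to convergence with the distances $\hat d_{ij}$ and the threshold (3).*

**Theorem IV.2.** *Let $M\ge2$, and let Assumption 2 hold with $N=1$. Then $R_n(\Theta^\circ)\ge\exp(-nE_2-o(n))$. For KS the remainder is $O(\log n)$.*

Both theorems are proved in Appendix B-5. Together they give the following.

**Corollary IV.3.** *For every $M\ge2$,*
$$B(\Theta)=B(\Theta^\circ)=E_2(a,b)$$
*for the KS distance. The same holds for Gaussian and Laplace MMD when $b<\sqrt3/2$.*

Pinsker's inequality gives $\psi(w,z)\ge(w-z)^2$, so $E_2\ge\Delta^2/4$. Also $\psi(w,z)/(w-z)^2\to1$ as $w,z\to0$, so $E_2/\Delta^2\to1/4$ as $b\to0$. In this limit, knowing $K$ multiplies the optimal exponent by $4/3$.

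## V. Numerical Results

Table II gives rounded values of formulas (1) and (3). No simulation is involved.

**Table II. Exponents for the KS distance**

| $(a,b)$ | $\Delta^2/8$, from [1] | $\Delta^2/3$ | $E_1$ | $E_2$ | $d_{th}$ |
|---|---|---|---|---|---|
| $(0,0.2)$ | 0.005 | 0.013 | 0.014 | 0.010 | 0.101 |
| $(0,0.5)$ | 0.031 | 0.083 | 0.096 | 0.069 | 0.262 |
| $(0.2,0.6)$ | 0.020 | 0.053 | 0.072 | 0.049 | 0.413 |

In each row, the optimal threshold lies above the midpoint $(a+b)/2$ used in [1].

## VI. Conclusion

We have found the minimax exponents $E_1$ and $E_2$ for clustering sequences with composite distributions, and algorithms that attain them under the weak separation condition of [4].

Some cases remain open. For known $K=2$ and $M\ge4$, the exponent $E_1$ is achievable, but a larger exponent depending on $M$ is not excluded. For distances other than KS, optimality is proved only in the stated ranges. Finally, our results concern worst-case exponents. Individual instances may be easier, and the prefactors have not been optimized.

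## Appendix

### A. Technical Lemmas

We use two standard results.

- *Hoeffding's lemma* [16]: if $Z$ takes values in an interval of length $\ell$, then $\log\mathbb Ee^{Z}\le\mathbb EZ+\ell^2/8$.
- *The minimax theorem* [17]: for a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum may be exchanged.

**Lemma A.1.** *The minimizer $(\mu,\nu)$ of Section III exists, and the following hold.*

1. *$\max_\Omega\Phi(\mu,\nu;\cdot)=\log\rho\le-\Delta^2/3$, and $0<\mu<\nu$.*
2. *Some maximizer $(u,v)$ in (1) has $x,u,v,y\in(0,1)$ and*
$$ve^{2\mu}=1-u,\qquad(1-x)(1-y)e^{2\nu}=xy. \tag{4}$$
3. *If $a^2+b^2\le\frac12$, this maximizer has $u=v$.*
4. *$E_1/\Delta^2\to1/3$ as $b\to0$.*

*Proof.* **The saddle point.** The function $\Phi$ is convex in $(\mu,\nu)$ and concave in $(u,v)$. At an interior point of $\Omega$, it tends to infinity as $\mu+\nu\to\infty$ in the quadrant. Hence $\max_\Omega\Phi$ has a minimizer $(\mu,\nu)$. By the minimax theorem and compactness of $\Omega$, this minimizer belongs to a saddle point $(\mu,\nu;u,v)$.

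The three factors in (2) are moment generating functions of variables with means $\frac12-x$, $\frac12-y$ and $u+v-1$. These means sum to $-\Delta$, and the ranges have lengths $1,1,2$. Hoeffding's lemma gives
$$\Phi(\lambda,\lambda;\cdot)\le-\lambda\Delta+\tfrac34\lambda^2 .$$
Taking $\lambda=2\Delta/3$ shows that the saddle value is at most $-\Delta^2/3$. On the other hand, $\Phi(\mu,0;1,1-b)\ge0$ and $\Phi(0,\nu;a,0)\ge0$. Therefore $\mu,\nu>0$.

It follows that $(\mu,\nu)$ minimizes $\Phi(\cdot;u,v)$ over all of $\mathbb R^2$. Since
$$L_\nu(x)L_\nu(y)=(1-x)(1-y)e^\nu+xye^{-\nu}+x(1-y)+y(1-x),$$
stationarity gives (4). The same expansion shows that $\inf_{\mathbb R^2}\Phi=\log(S^2T)$ at every point of $\Omega$. Thus $\log(S^2T)$ is at most the saddle value everywhere on $\Omega$, with equality at $(u,v)$. The saddle value is therefore $\log\rho$.

**Excluding the boundary.** Put $\kappa=1-e^{-\nu}$. At the saddle point,
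$$\partial_u\Phi=\frac{1-e^{-\mu}}T-\frac{\kappa}{1-\kappa x},\qquad
\partial_v\Phi=\frac{e^{\mu}-1}T-\frac{\kappa}{1-\kappa y}. \tag{5}$$
We also have the identities
$$T=1-\big(\sqrt{1-u}-\sqrt v\big)^2,\qquad S^2=1-\Big(\sqrt{xy}-\sqrt{(1-x)(1-y)}\Big)^2. \tag{6}$$
Because $y>0$, equation (4) shows that $x,u,v,y\in(0,1)$ unless $(u,v)$ equals $(1,0)$ or $(a,1-b)$.

At $(1,0)$ we have $T=1$ and $x>0$. Maximality requires $\partial_u\Phi\ge0$, which gives $\mu>\nu$. It also requires $\partial_v\Phi\le0$, which gives $e^\mu-1\le\kappa/(1-\kappa)=e^\nu-1$. These conclusions conflict.

At $(a,1-b)$ we have $T<1$, $x=0$ and $y=1$. Maximality requires
$$1-e^{-\mu}\le T(1-e^{-\nu}),\qquad e^\mu-1\ge T(e^\nu-1).$$
The first inequality gives $\mu<\nu$, while dividing the second by the first gives $\mu\ge\nu$. This proves part 2.

**The inequality $\mu<\nu$.** Define
$$\tilde x=\frac{xe^{-\nu}}{1-\kappa x},\qquad \tilde y=\frac{ye^{-\nu}}{1-\kappa y}. \tag{7}$$
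By (4), $\tilde x\tilde y=(1-\tilde x)(1-\tilde y)$, that is, $\tilde x+\tilde y=1$. Since $1/(1-\kappa x)=1-\tilde x+\tilde xe^\nu$, and similarly for $y$,
$$\frac\kappa{1-\kappa x}+\frac\kappa{1-\kappa y}=\kappa(1+e^\nu)=2\sinh\nu .$$
Both directions $\pm(1,1)$ are feasible at $(u,v)$, so the derivatives in (5) sum to zero. Hence $\sinh\mu=T\sinh\nu$. By (4) we have $1-u>v$, so $T<1$ and $\mu<\nu$. This completes part 1.

**Part 3.** Suppose $u>v$. Then both derivatives in (5) vanish, and
$$e^\mu=\frac{1-\kappa x}{1-\kappa y}=1+(y-x)\frac{\kappa}{1-\kappa y}=1+(y-x)\frac{e^\mu-1}{T}.$$
Therefore $\rho\le T=y-x<a+b$.

If $a^2+b^2\le\frac12$, then $a+b\le\sqrt{1-\Delta^2}$. The point with both coordinates $(1-\Delta)/2$ then lies in $\Omega$, and there $S=1$ and $T=\sqrt{1-\Delta^2}$. So $\rho\ge a+b$, a contradiction.

**Part 4.** For small $b$, evaluate (6) at the point with both coordinates $\frac12-\frac\Delta3$. There $xy-(1-x)(1-y)=\Delta/3$, so $S^2=1-(1+o(1))\Delta^2/9$. Also $T=\sqrt{1-4\Delta^2/9}$. Hence $E_1\le(1+o(1))\Delta^2/3$, and part 1 gives the matching lower bound. ∎

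**Lemma A.2.** *Let $A,B,C,D$ take values in $[0,1]$, with $A$, $(B,C)$ and $D$ independent. Suppose $\mathbb EB-\mathbb EA\le a$ and $\mathbb ED-\mathbb EC\ge b-\eta$. Then*
$$\mathbb E\exp\big(\mu(B+C-1)-\nu(A+D-1)\big)\le\rho_\eta,$$
*where $\rho_\eta$ does not depend on the variables and $\rho_\eta\to\rho$ as $\eta\downarrow0$.*

*Proof.* In this proof, let $x,u,v,y$ be the means of $A,B,C,D$. Convexity gives
$$e^{\lambda z}\le1+(e^\lambda-1)z\qquad(\lambda\in\mathbb R,\ 0\le z\le1). \tag{8}$$
Since $\mathbb E[BC]\le\min(u,v)$, the expectation is at most
$$L_\nu(x)L_\nu(y)\,e^{-\mu}\big[1+(e^\mu-1)(u+v)+(e^\mu-1)^2\min(u,v)\big]. \tag{9}$$
Let $\rho_\eta$ be the maximum of (9) over the points of $[0,1]^4$ that satisfy the two constraints. By compactness, $\rho_\eta\to\rho_0$. It remains to show that $\rho_0=\rho$.

Expression (9) decreases in $x,y$ and increases in $u,v$. So it does not decrease if we replace $v$ by $y-b$, then $u$ by $\min(1,x+a)$, and then $x$ by $u-a$. We now have $x=u-a$ and $y=v+b$.

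If $u<v$, exchange $u$ and $v$ and recompute $x,y$. The new point is feasible, and the bracket and $x+y$ are unchanged. The gap $|y-x|$ changes from $a+b+(v-u)$ to $|a+b-(v-u)|$, so it does not increase. Since $L_\nu$ is affine, $L_\nu(x)L_\nu(y)$ does not decrease.

The maximum is thus attained with $(u,v)\in\Omega$, where (9) equals $e^{\Phi(\mu,\nu;u,v)}$. Lemma A.1 finishes the proof. ∎

The next lemma shows that a supremum over $\mathcal F$ costs nothing in the exponent. Call $(X_1[t],\dots,X_M[t])$ the $t$-th *column*.

**Lemma A.3.** *Let $\alpha,\beta,c\ge0$ and $0<r\le1$. Let $Y_t$ be a fixed bounded function of the $t$-th column, and put*
$$Z_t(f)=\alpha f(X_i[t])-\beta f(X_j[t])+Y_t,\qquad W=\sup_{f\in\mathcal F}\sum_{t=1}^nZ_t(f).$$
*Suppose $Z_t(f)\le c$ and $\mathbb Ee^{Z_t(f)}\le r$ for all $f\in\mathcal F$. Then $\mathbb Ee^W\le r^ne^{\xi_n}$, with the following choices.*

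1. *In general, $\xi_n=\min_{1\le m\le n}\{m\log(ne^c/r)+2(\alpha+\beta)n\varepsilon_m\}=o(n)$.*
2. *For KS, $\xi_n=\log\big((2n+1)e^c/r\big)$.*
3. *For MMD, $\xi_n=(\alpha+\beta)\sqrt{n/2}$.*

*Proof.* If $\hat f\in\mathcal F$ is determined by at most $m$ specified columns, conditioning on those columns gives
$$\mathbb E\exp\sum_tZ_t(\hat f)\le r^n(e^c/r)^m. \tag{10}$$

**Part 1.** For $\tau\in\{1,\dots,n\}^m$, let $\hat p_i^\tau$ be the empirical distribution of $X_i[\tau_1],\dots,X_i[\tau_m]$, and define $\hat p_j^\tau$ similarly. Enumerate $\mathcal F$, and let $f_\tau$ be its first member that comes within $\eta>0$ of maximizing $\alpha\hat p_i^\tau f-\beta\hat p_j^\tau f$.

For fixed data and uniformly random $\tau$, each subsample is i.i.d. from the corresponding empirical distribution. So for every data set, some $\tau$ satisfies
$$\alpha\, d(\hat p_i^\tau,\hat p_i)+\beta\, d(\hat p_j^\tau,\hat p_j)\le(\alpha+\beta)\varepsilon_m .$$
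For this $\tau$,
$$W\le\sum_tZ_t(f_\tau)+2(\alpha+\beta)n\varepsilon_m+n\eta .$$
Exponentiate, sum over all $n^m$ tuples, apply (10), and let $\eta\downarrow0$. Finally, $\limsup_n\xi_n/n\le2(\alpha+\beta)\varepsilon_m$ for every $m$, so $\xi_n=o(n)$.

**Part 2.** Shrink a half-line until its endpoint is a sample of sequence $i$, or to the empty set if it contains no such sample. This preserves $\hat p_if$ and does not increase $\hat p_jf$. So $W$ is at most the maximum over the $2n+1$ functions $0$, $1_{(-\infty,X_i[t]]}$ and $1_{[X_i[t],\infty)}$.

The zero function and the indicators of closed half-lines are pointwise limits of members of $\mathcal F$. They therefore satisfy the hypotheses too, and (10) applies with $m=1$.

**Part 3.** Let $P$ be the law of a column, and let $Q$ have density proportional to $e^W$ with respect to $P^n$. Let $Q_t$ be the conditional law under $Q$ of column $t$ given the earlier columns. By the chain rule,
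$$\log\mathbb Ee^W=\mathbb E_QW-\mathbb E_Q\sum_t\mathrm{KL}(Q_t\|P).$$
The Gibbs variational inequality gives $Q_tZ_t(f)\le\mathrm{KL}(Q_t\|P)+\log r$ for every $f$. Therefore
$$\log\mathbb Ee^W\le n\log r+\mathbb E_Q\sup_f\sum_t\big(Z_t(f)-Q_tZ_t(f)\big).$$
The terms involving $Y_t$ do not depend on $f$ and have mean zero. The others are at most $(\alpha\|V_i\|+\beta\|V_j\|)/\sqrt{2\mathbb K}$, where
$$V_i=\sum_t\big(\phi(X_i[t])-Q_t\phi(X_i[t])\big).$$
The summands are martingale differences under $Q$, so $\mathbb E_Q\|V_i\|^2\le n\mathbb K$. The same holds for $V_j$, and the claim follows. ∎

**Lemma A.4** (Chernoff's lower bound [18, Secs. 11.1 and 11.9]). *Let $P\ne Q$ have the same finite support, and let*
$$C(P,Q)=-\min_{0\le\lambda\le1}\log\sum P^\lambda Q^{1-\lambda}.$$
*Every test between $P^n$ and $Q^n$ errs with probability at least $\exp(-nC(P,Q)-O(\log n))$ under one of the two hypotheses.*

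*Proof.* The optimally tilted distribution has relative entropy $C(P,Q)$ with respect to both $P$ and $Q$. Round it to a type within $O(1/n)$. Under both hypotheses, this type class has probability at least $\exp(-nC(P,Q)-O(\log n))$, and the conditional law on it is uniform. ∎

If an involution of the alphabet exchanges $P$ and $Q$, the convex function being minimized is symmetric about $\lambda=\frac12$. In that case
$$C(P,Q)=-\log\sum\sqrt{PQ}. \tag{11}$$

### B. Proof of Main Results

For an instance in $\Theta_K$, fix a forest $\mathcal T$ of short pairs whose components are the clusters. It has $M-K$ edges.

#### 1) Proof of Theorem III.1

Suppose first that $e\prec e'$ for every $e\in\mathcal T$ and every cross pair $e'$.

For a cross pair $e'$, the graph $G_{e'}$ contains $\mathcal T\cup\{e'\}$. It has at most $K-1$ components, so $e'$ is discarded. For $e\in\mathcal T$, asymmetry of $\prec$ shows that $G_e$ contains no cross pair. It has at least $K$ components, so $e$ is kept. The kept graph thus contains $\mathcal T$ and no cross pair, and the output is correct.

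It remains to bound the probability that one comparison fails. Fix $e\in\mathcal T$ and a cross pair $e'$, listed as $(i,j)$ and $(k,l)$. Either $i=k$ and $j\ne l$, or all four indices are distinct. Choose $h\in\mathcal F$ with $p_kh-p_lh\ge b-\eta$, and set
$$Z_t(f)=\mu f(X_i[t])-\nu f(X_j[t])-\mu h(X_k[t])+\nu h(X_l[t]). \tag{12}$$
This equals $\mu(B+C-1)-\nu(A+D-1)$ for
$$A=f(X_j[t]),\quad B=f(X_i[t]),\quad C=1-h(X_k[t]),\quad D=1-h(X_l[t]).$$
In both cases, these variables satisfy the hypotheses of Lemma A.2. For small $\eta$, Lemma A.3 therefore applies with $r=\rho_\eta$ and $c=\mu+\nu$.

Since $W\ge n\nu\big(s(i,j)-s(k,l)\big)$, Markov's inequality and the limit $\eta\downarrow0$ give
$$P\big(s(i,j)\ge s(k,l)\big)\le\rho^ne^{\xi_n}.$$
There are fewer than $M^3$ comparisons, and the union bound completes the proof. ∎

#### 2) Proof of Theorem III.2

Take $x,u,v,y$ from Lemma A.1. We construct two instances. In the first, sequences $1,2,3$ form the clusters $\{1,2\},\{3\}$. In the second, they form $\{1\},\{2,3\}$.

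The other $M-3$ sequences are drawn from $K-2$ spare distributions, each used at least once. They have the same laws in both instances, so they carry no information about which instance is present.

**Part 1.** Identify a probability vector of length three with the corresponding mixture of the uniform distributions on $[0,1]$, $[1,2]$ and $[2,3]$. The KS distance between two such mixtures is the larger of the absolute differences of their first and last coordinates. The spare distributions are uniform on further disjoint intervals.

Let $\theta=\min(1,v/x)$ and define
$$\begin{aligned}
p_1&=\big(1-x,\ (1-\theta)x,\ \theta x\big),\\
p_2&=\big(1-u,\ u-v,\ v\big),\\
p_3&=\big(\theta(1-y),\ (1-\theta)(1-y),\ y\big).
\end{aligned}$$
We have $u-x=a$ and $0\le v-\theta x=(v-x)_+\le a$, so $d(p_1,p_2)=a$. Also $y-\theta x\ge y-v=b$, so $p_3$ is at distance at least $b$ from both $p_1$ and $p_2$. The first instance therefore lies in $\Theta_K^\circ$.

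Let $q_i$ be the vector $p_{4-i}$ written in reverse order. Reversal preserves distances, so $(q_1,q_2,q_3)$ gives the second instance. Direct calculation shows that
$$\sum\sqrt{p_1q_1}=\sum\sqrt{p_3q_3}=S,\qquad\sum\sqrt{p_2q_2}=T .$$

The interval labels of the first three sequences are sufficient for distinguishing the instances. Their laws per column have a common support. They are exchanged by the involution that reverses both the sequences and the intervals. By (11), their Chernoff information is $-\log(S^2T)=E_1$. Any clustering algorithm yields a test between the two instances, so Lemma A.4 applies.

**Part 2.** Here $u=v$ by Lemma A.1. Let $d_0=d(\pi_0,\pi_1)\le1$, so that $d(\pi_w,\pi_{w'})=d_0|w-w'|$. Put $y'=u+b/d_0$, which is less than $1$ when $d_0$ is close to $1$. The triples
$$(\pi_x,\pi_u,\pi_{y'})\qquad\text{and}\qquad(\pi_{1-y'},\pi_{1-u},\pi_{1-x})$$
give instances in $\Theta_K^\circ$ with the required partitions.

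Reveal to the algorithm the mixture component of every sample, which can only help it. These binary labels are sufficient. By (11), their Chernoff information is $-\log(S^2T)$ with $y'$ in place of $y$. Apply Lemma A.4, and then let $d_0\to1$. ∎

#### 3) Proof of Theorem III.4

Single linkage is correct if every edge of $\mathcal T$ has smaller empirical distance than every cross pair. Indeed, while some cluster is still split, an edge of $\mathcal T$ joins two of its parts, so no cross pair is chosen.

The k-medoids algorithm is correct if every pair within a cluster has smaller empirical distance than every cross pair. Farthest-first traversal then takes each new center from an unrepresented cluster, and nearest-center assignment gives the true partition. Medoid updates keep one center in each cluster, so the partition never changes.

Thus it suffices to control fewer than $M^4$ comparisons between a short pair and a cross pair. List the two pairs as before, and use (12) with both $\mu$ and $\nu$ replaced by $\lambda=2\Delta/3$. The variables $A$, $B+C$ and $D$ are independent, with ranges of lengths $1,2,1$. Hoeffding's lemma gives
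$$\log\mathbb Ee^{Z_t(f)}\le-\lambda(\Delta-\eta)+\tfrac34\lambda^2=-\Delta^2/3+\lambda\eta .$$
Apply Lemma A.3 and let $\eta\downarrow0$. For every $\sigma\ge0$,
$$P\big(\hat d_{ij}+\sigma\ge\hat d_{kl}\big)\le\exp\big(-n\Delta^2/3+n\lambda\sigma+\xi_n\big). \tag{13}$$
Taking $\sigma=0$ proves the general bound. For KS, we have $c=2\lambda$, and so $e^{\xi_n}\le(2n+1)e^{5/3}\le16n$. For MMD, we have $\xi_n=2\lambda\sqrt{n/2}\le\Delta\sqrt n$.

Finally, let $U_{ij}$ be the unbiased estimate of $\mathrm{MMD}^2$, for $n\ge2$. It is obtained from $2\mathbb K\hat d_{ij}^2$ by removing the diagonal from the two within-sequence averages. Each removal lowers the average by $\frac1{2n}$ times the mean of $\|\phi(X[t])-\phi(X[t'])\|^2$ over $t\ne t'$. Hence
$$\hat d_{ij}^2-\frac1n\le \frac{U_{ij}}{2\mathbb K}\le\hat d_{ij}^2 .$$
So $\hat d_{kl}>\hat d_{ij}+n^{-1/2}$ implies $U_{kl}>\max(U_{ij},0)$. Using (13) with $\sigma=n^{-1/2}$ gives a total remainder of at most $2\Delta\sqrt n$. ∎

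#### 4) Proof of Proposition III.5

Take the first instance in part 1 of Appendix B-2. Since $u=v\ge x$, the middle interval has no mass. The first three distributions are then described by Bernoulli parameters $(x,u,y)$. For $w\in(0,1)^3$, let
$$I(w)=\mathrm{kl}(w_1\|x)+\mathrm{kl}(w_2\|u)+\mathrm{kl}(w_3\|y).$$
Put $w^*=(\tilde x,\frac12,\tilde y)$, with $\tilde x,\tilde y$ as in (7). By (4), $w^*$ is the exponential tilt of $(x,u,y)$ with parameters $(-\nu,2\mu,-\nu)$. Together with $\tilde x+\tilde y=1$, this gives
$$I(w^*)=-\Phi(\mu,\nu;u,u)=E_1,\qquad\nabla I(w^*)=(-\nu,2\mu,-\nu).$$

The coordinates of $w^*$ are strictly increasing and equally spaced. The derivative of $I$ along $(1,1,1)$ is $2(\mu-\nu)<0$. Move slightly in this direction, and then raise the middle coordinate by a sufficiently small amount. This gives a point $w$ with
$$I(w)<E_1,\qquad0<w_3-w_2<w_2-w_1 .$$

Suppose the data are generated with parameters $w$. By Assumption 1 and the correctness conditions in Appendix B-3, each algorithm groups sequences $2$ and $3$ together with probability tending to one. Under the original instance, this event is an error. The data processing inequality yields
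$$nI(w)\ge(1-o(1))\log(1/P_e)-\log2,$$
which proves the claim. ∎

#### 5) Proofs of Theorems IV.1 and IV.2

**Achievability.** Fix $i\ne j$ and $f\in\mathcal F$. Apply (8) to $f(X_i[t])$ and to $1-f(X_j[t])$, and then use the arithmetic–geometric mean inequality. For every real $\lambda$,
$$\mathbb Ee^{\lambda(f(X_i[t])-f(X_j[t])-d_{th})}\le e^{-\lambda(1+d_{th})}\Big(1+(e^\lambda-1)\frac{1+p_if-p_jf}{2}\Big)^2. \tag{14}$$
Define
$$\lambda(z)=\log\frac{(1+d_{th})(1-z)}{(1-d_{th})(1+z)}.$$
When $p_if-p_jf=z$ and $\lambda=\lambda(z)$, the right side of (14) equals $e^{-\psi(d_{th},z)}$.

For a short pair, take $\lambda=\lambda(a)>0$. The right side of (14) is then at most $e^{-E_2}$ for every $f$. Lemma A.3 gives
$$P(\hat d_{ij}>d_{th})\le e^{-nE_2+\xi_n}.$$

For a cross pair, take $z\in(d_{th},b)$, one function $f$ with $p_if-p_jf\ge z$, and $\lambda=\lambda(z)<0$. The event $\hat d_{ij}\le d_{th}$ implies $\hat p_if-\hat p_jf\le d_{th}$. By (14) and Markov's inequality, its probability is at most $e^{-n\psi(d_{th},z)}$. Letting $z\uparrow b$ gives the bound $e^{-nE_2}$.

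Hence, outside an event of probability at most $M^2e^{-nE_2+\xi_n}$, all short pairs have $\hat d\le d_{th}$ and all cross pairs have $\hat d>d_{th}$. Algorithm 2 is then correct.

On $\Theta^\circ$, the same event makes the merge and split algorithms of [1] correct. Both add centers until every sequence is within $d_{th}$ of a center, and each new center is farther than $d_{th}$ from the existing ones. They therefore obtain exactly one center per cluster. Nearest-center assignment is correct, medoid updates preserve it, and no merge occurs.

**Converse.** Let $d_0=d(\pi_0,\pi_1)$ be close enough to $1$ that $b'=b/d_0<1$. Let the first two sequences have distributions
$$\big(\pi_{(1+a)/2},\ \pi_{(1-a)/2}\big)\qquad\text{or}\qquad\big(\pi_{(1+b')/2},\ \pi_{(1-b')/2}\big).$$
Draw all other sequences from the spare distribution. Both instances lie in $\Theta^\circ$, and sequences $1$ and $2$ share a cluster only in the first.

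Reveal the mixture labels, and flip those of sequence $2$. The problem becomes a test between $2n$ i.i.d. Bernoulli variables with parameter $(1+a)/2$ or $(1+b')/2$. The Chernoff information of one such variable is the common value of the two relative entropies at the point where they agree. By (3), this is $E_2(a,b')/2$. Lemma A.4 gives
$$R_n(\Theta^\circ)\ge\exp\big(-nE_2(a,b')-O(\log n)\big).$$
Letting $d_0\to1$ proves the theorem. For KS we may take $d_0=1$. ∎
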